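\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\Rb}{\overline{R}}

\begin{document}

\title{A Short Proof of the Error Bounds for Fixed Budget Best Arm Identification with Combinatorial Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study fixed budget best arm identification (BAI) among $K$ arms when a play selects a set of arms and reveals only their average reward. For this problem, Parupudi and Ghatak proposed the rapid exploration (RE) algorithm and bounded its error probability, using least favorable hypotheses for Gaussian rewards and Bernstein's inequality for bounded rewards. We derive both theorems from one deterministic observation: a wrong recommendation forces one of $\log_2 K$ averages of independent, centered rewards to reach a fixed margin. The only other inputs are two textbook tail bounds, whose short proofs are included. The Gaussian bound is recovered with all its constants, and the bound for bounded rewards with a strictly larger exponent. Finally, the same argument gives both guarantees for a variant of RE that needs no knowledge of the means or the gaps.
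\end{abstract}

\section{Introduction}
A multi-armed bandit has $K$ arms, where arm $i\in[K]=\{1,\dots,K\}$ has a reward distribution $\nu_i$ with mean $\mu_i$. The rewards $X_{i,t}\sim\nu_i$ are independent across arms $i$ and time slots $t$. Under \emph{combinatorial exploration}, the agent picks a nonempty set $A_t\subseteq[K]$ in slot $t$ and sees only $|A_t|^{-1}\sum_{i\in A_t}X_{i,t}$. In \emph{fixed budget} best arm identification (BAI), it must name an arm $\hat a$ after $T$ slots, and it errs if $\hat a$ is not the arm $a^*$ of largest mean, which is assumed unique. We write $p_G^{A}$ for the error probability of an algorithm $A$ when all rewards are Gaussian with variance $\sigma^2>0$, and $p_B^{A}$ when all rewards lie in $[0,1]$.

\subsection{Related Works}
With one arm per slot, Audibert et al.~\cite{audibert} introduced \texttt{Successive Rejects} and Karnin et al.~\cite{karnin} introduced \texttt{Sequential Halving}. Carpentier and Locatelli~\cite{carpentier} showed that the factor $\log K$ in their exponents is unavoidable in general.

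Locating one large entry of a vector through the binary digits of its index is known in sparse recovery as a \emph{bit test}, e.g., see Gilbert et al.~\cite{gilbert}. Ghatak used such groups in bandits, for change identification~\cite{ghatakchange} and for beam acquisition~\cite{ghatakbeam}.

The closest work is that of Parupudi and Ghatak~\cite{pg}, who proposed the rapid exploration (RE) algorithm and proved the two theorems considered here.\footnote{We refer to the version of \cite{pg} whose separability assumption contains the parameter $\eta$.} For Gaussian rewards, they invoke monotone likelihood ratio theory to replace two composite hypotheses by a least favorable pair. They then compute the false alarm and missed detection probabilities of a likelihood ratio test (LRT) and bound their prior-weighted sum. For bounded rewards, they apply Bernstein's inequality to the group observations, which also requires a variance estimate and an upper bound on the separation of the hypotheses. We know of no other proof of these theorems.

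\subsection{Motivation and Contributions}
Testing theory explains how RE was designed, but the error bounds do not need it. On a fixed instance each test can fail in only one direction, and the noise needed to make it fail can be read off from the means. We contribute the following.
\begin{itemize}
\item {\bf One Proof for Both Theorems:} Theorems~1 and~2 of \cite{pg} follow by substituting a tail bound into the single inequality~\eqref{eq:key}. From \cite{pg} we keep the extreme group means, the union bound, and the Gaussian tail estimate. Table~\ref{tab} shows what is removed. No result of \cite{pg} is assumed.
\item {\bf A Larger Exponent:} We apply concentration to the individual rewards instead of the observed group rewards. The gain from averaging then comes from counting terms, and Bernstein's inequality disappears together with its correction term.
\item {\bf No Side Information:} The proof applies unchanged when each group is compared with its complement, a rule that needs neither a threshold nor an initial exploration phase.
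\end{itemize}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|>{\raggedright\arraybackslash}p{1.55cm}||>{\raggedright\arraybackslash}p{3.6cm}|>{\raggedright\arraybackslash}p{2cm}|}
\hline
Step & Proof in \cite{pg} & This proof\\
\hline\hline
Unknown group mean & Least favorable pair, via monotone likelihood ratios & Subtract it\\
\hline
Error of a test & False alarm and missed detection, weighted by priors & One event\\
\hline
Gaussian tail & Bound on the $Q$-function & The same\\
\hline
Bounded tail & Bernstein, variance estimate, upper bound on $\mu_H-\mu_L$ & Hoeffding\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab}
\end{table}

\section{Preliminaries}
Let $\mu_{[1]}=\mu_{a^*}$, and let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and the largest of the gaps $\mu_{[1]}-\mu_i$, $i\ne a^*$. The hardness term of \cite{pg} is
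\[
H_4\triangleq\frac{1}{(\Delta_{\min}+\Delta_{\max})^2}.
\]
As in the analysis of \cite{pg}, $K=2^m$ with $m\geq1$, and $T/m$ is a positive integer.

We call $W$ a \emph{noise average of size $N$} if it is the average of $N$ independent terms, each of the form $\pm(X_{i,t}-\mu_i)$ with a deterministic sign. The next two lemmas are classical. They hold for any such $W$ and any $g>0$, and both are proved in Appendix~\ref{app}.

\subsection{Bounded Rewards}
\begin{lemma}[Hoeffding~\cite{hoeffding}]\label{lem:B}
If the rewards lie in $[0,1]$, then $\bP(W\ge g)\le e^{-2Ng^2}$.
\end{lemma}

\subsection{Gaussian Rewards}
Let $Q(x)=\bP(\mathcal N(0,1)\ge x)$.
\begin{lemma}\label{lem:G}
If the rewards are Gaussian with variance $\sigma^2$, and $x=g\sqrt N/\sigma$, then
\[
\bP(W\ge g)=Q(x)\le\frac{e^{-x^2/2}}{x\sqrt{2\pi}}.
\]
\end{lemma}

\section{RE Algorithm}
This section recalls RE and reduces its error probability to the tail of a noise average. Both theorems of \cite{pg} concern the case $\alpha=0$, in which there is no initial exploration and the threshold below is given to the agent.

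\subsection{Arm Grouping}
For $k\in[m]$, the group $G_k$ consists of the $K/2$ arms $i$ for which the $k$-th binary digit of $i-1$ is $1$. RE plays each $G_k$ for $T/m$ slots and computes the mean $\Rb_k$ of these observations. Although the agent never sees them separately, $\Rb_k$ is the average of
\[
N\triangleq\frac{K}{2}\cdot\frac{T}{m}
\]
independent rewards.

\subsection{Separability}
Put
\[
\mu_L=\mu_{[1]}-\Delta_{\min},\qquad
\mu_H=\mu_{[1]}-(1-2/K)\Delta_{\max}.
\]
Let $G$ be any set of $K/2$ arms and $\mu_G$ the average of their means. If $a^*\notin G$, every arm of $G$ has gap at least $\Delta_{\min}$. If $a^*\in G$, only a fraction $1-2/K$ of its arms are sub-optimal, each with gap at most $\Delta_{\max}$. Hence
\begin{equation}\label{eq:means}
\mu_G\le\mu_L\ \text{ if }a^*\notin G,\qquad
\mu_G\ge\mu_H\ \text{ if }a^*\in G.
\end{equation}
The following is Assumption~1 of \cite{pg}.
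\begin{assumption}\label{ass}
For some $0<\eta\le1$,
\[
\mu_H-\mu_L\ \ge\ \frac1K\sqrt{\frac{\eta}{H_4}}\ \triangleq\ 2g .
\]
\end{assumption}
By the definitions of $N$ and $g$,
\begin{equation}\label{eq:Ng}
Ng^2=\frac{\eta T}{8H_4Km}.
\end{equation}

\subsection{Hypothesis Test}
RE sets $\delta_k=1$ if
\[
\Rb_k>\tau\triangleq\frac{\mu_H+\mu_L}{2},
\]
and $\delta_k=0$ otherwise. This is the decision rule of \cite[Sec.~IV]{pg} with equal priors, and the rule used for $\alpha=0$ in \cite[Sec.~V]{pg} (see also Remark~\ref{rem:conv}).

\subsection{Recommendation of the Best Arm}\label{sec:key}
RE returns the arm $\hat a$ for which $\hat a-1$ has the binary digits $\delta_1,\dots,\delta_m$. It errs exactly when some $\delta_k$ is wrong, i.e., differs from the indicator of $a^*\in G_k$.

Let $s_k=1$ if $a^*\in G_k$ and $s_k=-1$ otherwise. Since $\bE\Rb_k=\mu_{G_k}$, \eqref{eq:means} and Assumption~\ref{ass} give
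\[
s_k(\bE\Rb_k-\tau)\ge g,
\]
whereas a wrong $\delta_k$ gives $s_k(\Rb_k-\tau)\le0$. Subtracting, a wrong $\delta_k$ forces $W_k\triangleq s_k(\bE\Rb_k-\Rb_k)\ge g$. Therefore
\begin{equation}\label{eq:key}
\boxed{\ \bP(\hat a\ne a^*)\le\sum_{k=1}^m\bP(W_k\ge g),\ }
\end{equation}
where each $W_k$ is a noise average of size $N$.

\section{Probability of Error with Gaussian Rewards}
By \eqref{eq:key}, Lemma~\ref{lem:G} and \eqref{eq:Ng},
\[
p_G^{\rm RE}\le\frac{m\,e^{-x^2/2}}{x\sqrt{2\pi}},\qquad
x^2=\frac{Ng^2}{\sigma^2}=\frac{\eta T}{8H_4\sigma^2Km}.
\]
Since $m=\log_2K$, this proves Theorem~1 of \cite{pg}.
\begin{theorem}\label{thm:G}
Under Assumption~\ref{ass}, if the rewards are Gaussian with variance $\sigma^2$, then RE with $\alpha=0$ satisfies
\begin{multline}\label{eq:G}
p_G^{\rm RE}\le\sqrt{\frac{4H_4\sigma^2K\log_2^3(K)}{\pi\eta T}}\\
\times\exp\bigg(-\frac{\eta T}{16H_4\sigma^2K\log_2(K)}\bigg).
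\end{multline}
\end{theorem}

The rest of this section shows that the argument loses nothing. It is not used in the proof of any theorem.
\begin{corollary}\label{cor}
If $\Delta_{\min}=\Delta_{\max}$ and $\eta=1$, then $p_G^{\rm RE}=1-(1-Q(x))^m$, and the ratio of the two sides of \eqref{eq:G} tends to $1$ as $T\to\infty$.
\end{corollary}
\begin{IEEEproof}
Equality holds in \eqref{eq:means} and in Assumption~\ref{ass}, so each $\delta_k$ is wrong with probability exactly $Q(x)$. The tests use disjoint slots and are thus independent. Finally, $Q(x)\sim e^{-x^2/2}/(x\sqrt{2\pi})$ as $x\to\infty$ by \eqref{eq:Q}.
\end{IEEEproof}

\begin{remark}\label{rem:conv}
Equal priors and the integrality of $T/m$ are implicit in \cite[Theorem~1]{pg}. The instances of Corollary~\ref{cor} show that \eqref{eq:G} needs both.

First, fixed priors with log-odds $L_k$ against $a^*\in G_k$ move the threshold of \cite[Sec.~IV]{pg} to $\tau+\sigma^2L_k/(2Ng)$. Place $a^*$ in exactly those groups with $L_k>0$. Then $\delta_k$ is wrong with probability $Q(x-|L_k|/(2x))\sim e^{|L_k|/2}Q(x)$, so \eqref{eq:G} fails for large $T$ unless every $L_k$ is zero.

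Second, if $T>m$ is not a multiple of $m$, some group is played $n<T/m$ times. Its test fails with probability $Q(x\sqrt{nm/T})$, which exceeds the right side of \eqref{eq:G} for small $\sigma$. For such budgets, discarding the spare slots gives our bounds with $m\lfloor T/m\rfloor$ in place of $T$.
\end{remark}

\section{Probability of Error with Bounded Rewards}
By \eqref{eq:key} and Lemma~\ref{lem:B}, $p_B^{\rm RE}\le m\,e^{-2Ng^2}$. Substituting \eqref{eq:Ng} proves the following.
\begin{theorem}\label{thm:B}
Under Assumption~\ref{ass}, if the rewards lie in $[0,1]$, then RE with $\alpha=0$ satisfies
\begin{equation}\label{eq:B}
p_B^{\rm RE}\le\log_2(K)\exp\bigg(-\frac{\eta T}{4H_4K\log_2(K)}\bigg).
\end{equation}
\end{theorem}
This implies Theorem~2 of \cite{pg}, whose bound is the strictly larger quantity
\[
\log_2(K)\exp\bigg(-\frac{\eta T}{8H_4K\log_2(K)\big(\frac12+\frac1{6\sqrt{H_4}}\big)}\bigg).
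\]
The exponent improves by the factor $1+(\Delta_{\min}+\Delta_{\max})/3$.

\section{Probability of Error Without Knowledge of the Means}
The threshold $\tau$ depends on $\mu_{[1]}$, $\Delta_{\min}$ and $\Delta_{\max}$. When these are unknown, \cite[Sec.~VI]{pg} estimates them in an initial phase and tracks the resulting perturbation of the threshold. This can be avoided by comparing two halves of the arms, a device used in sparse recovery by Gilbert et al.~\cite[Sec.~4.2]{gilbert} and by Davenport and Arias-Castro~\cite{davenport}.

Suppose that $2m$ divides $T$. \emph{Paired RE} plays $G_k$ and its complement for $T/(2m)$ slots each. Let $D_k$ be half of the mean observation of $G_k$ minus half of that of the complement. The algorithm sets $\delta_k=1$ if $D_k>0$, sets $\delta_k=0$ otherwise, and decodes as before.

Each of the two mean observations averages $N/2$ rewards, so $D_k$ is the average of $N$ independent signed rewards. Both sets have $K/2$ arms and exactly one contains $a^*$, so \eqref{eq:means} gives
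\[
s_k\,\bE D_k\ge\frac{\mu_H-\mu_L}{2}\ge g.
\]
Thus Section~\ref{sec:key} applies with $(D_k,0)$ in place of $(\Rb_k,\tau)$, and \eqref{eq:key} holds with the same $N$ and $g$. Lemmas~\ref{lem:B} and~\ref{lem:G} now give the following.
\begin{theorem}
Under Assumption~\ref{ass}, if $2\log_2K$ divides $T$, then paired RE satisfies the bound \eqref{eq:G} for Gaussian rewards with variance $\sigma^2$ and the bound \eqref{eq:B} for rewards in $[0,1]$. Its only parameters are $K$ and $T$.
\end{theorem}

\section{Conclusions and Future Work}
Both error bounds for RE express one fact: each digit of the best arm is decided by an average of $N$ independent rewards whose mean is at least $g$ away from the threshold, on the correct side. This gives the Gaussian bound, which is asymptotically exact on single-gap instances, and improves the bound for bounded rewards. It also shows that the same guarantees are attainable without side information. The argument relies on the linearity of the feedback, so other feedback, such as the maximum of the selected rewards, would need a different analysis.

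\appendices
\section{Analysis of the Two Tails}\label{app}
Both arguments are standard, see \cite[Lemma~2.2]{blm} and \cite[Sec.~1.2]{durrett} respectively.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:B}]
Each term $Y$ of the average is centered and lies in an interval of length $1$. The function $\psi(\lambda)=\ln\bE e^{\lambda Y}$ has $\psi(0)=\psi'(0)=0$, and $\psi''(\lambda)$ is the variance of $Y$ when its law is reweighted by $e^{\lambda Y-\psi(\lambda)}$. This variance is at most $1/4$, since $Y$ stays within $1/2$ of the midpoint of its interval. Hence $\psi(\lambda)\le\lambda^2/8$. Markov's inequality for $e^{\lambda NW}$ with $\lambda=4g$ gives
\[
\bP(W\ge g)\le e^{N(\lambda^2/8-\lambda g)}=e^{-2Ng^2}.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:G}]
Here $W\sim\mathcal N(0,\sigma^2/N)$, so $\bP(W\ge g)=Q(x)$. Substituting $t=x+v/x$,
\begin{equation}\label{eq:Q}
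Q(x)=\int_x^\infty\frac{e^{-t^2/2}}{\sqrt{2\pi}}\,dt
=\frac{e^{-x^2/2}}{x\sqrt{2\pi}}\int_0^\infty e^{-v-\frac{v^2}{2x^2}}\,dv .
\end{equation}
The last integral is at most $1$, and it increases to $1$ as $x\to\infty$.
\end{IEEEproof}

\end{document}
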